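# Non-decreasing sampling sizes and the KL property: convergence of bounded proximal stochastic gradient iterates with adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li asked whether the proximal stochastic gradient method with adaptive sampling converges globally when the non-convex, non-smooth objective has only the Kurdyka–Łojasiewicz (KL) property. We give a positive answer for three sample-variance rules with i.i.d. sampling, in which the sampling size never decreases. Almost surely, a bounded run has finite length and converges to a critical point. The desingularizing function is arbitrary, and the step size range is the one that Zhang and Li use for subsequential convergence. We assume non-increasing additive tolerances with $\sum_k\sqrt{\varepsilon_k}<\infty$, and either a positive offset in the variance estimate or continuous, non-vanishing noise. One rule needs only a locally bounded variance, and the other two need a moment of order above two. Under a KL exponent and geometric tolerances, the classical linear and sublinear rates hold almost surely. Two counterexamples show that convergence can fail if the sampling size may decrease, or if $\varepsilon_k$ decays no faster than $k^{-2}$.

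**Keywords.** Adaptive sampling; Almost sure convergence; Finite length; Kurdyka–Łojasiewicz property; Proximal stochastic gradient.

## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\tag{1.1}$$

where $\nabla f$ is available through independent samples $G(x,\xi)$. For a finite sum $f=\frac1N\sum_if_i$, one takes $G(x,\xi)=\nabla f_\xi(x)$ with $\xi$ uniform.

**Assumption 1.1.** Neither function needs to be convex, and:

- (A.1) $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
- (A.2) $h$ is proper, lower semicontinuous and bounded below.

Adaptive sampling enlarges the mini-batch when the estimated variance of its mean exceeds $\varepsilon_k+\beta^2\|x_{k+1}-x_k\|^2$. Zhang and Li [1] introduced such a method, Prox-ASSG, for (1.1). They studied its cluster points and, under a KL exponent, its expected objective values. Their paper ends by asking for global convergence under the KL property alone.

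For exact gradients this is a classical theorem [2, 3]. The stochastic case is harder because the KL inequality gives information only while $F(x_k)$ lies above its limit. A noisy method can fall below that limit, travel far, and be lifted back by a sampling error. Theorem 5.1 shows that this can happen infinitely often, however small $\beta$ is.

**Literature review and motivation.** The norm test of Byrd et al. [4] was developed further in [5] and extended to convex composite problems in [6]. For non-convex $h$, non-asymptotic stationarity bounds appear in [7].

Convergence of the whole sequence has been approached in several ways. For vanishing step sizes, [8, 9] argue along individual trajectories with Łojasiewicz-type inequalities. For constant step sizes, Driggs et al. [10] proposed a KL inequality in expectation, on which the rates in [1] rest. N. Zhang [11] has since shown that such an inequality does not follow from the ordinary KL property, and proved finite length when the limiting value is deterministic. Fest, Repetti and Chouzenoux [12] treat general KL functions in the differentiable case, assuming that a Lyapunov function eventually stays above its limit. Atenas et al. [13] allow non-convex regularizers, with prescribed sample sizes and a summability condition on the sampling error.

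We use a feature of Prox-ASSG that its mean-square error condition does not record: **the sampling size never decreases**. This turns the law of large numbers into a Lyapunov function that decreases at every iteration, so no assumption on the limiting value is needed.

**Table 1.** KL analyses of stochastic methods.

| Work | Control of the noise | Additional requirement | Convergence of iterates |
|---|---|---|---|
| [1] | adaptive sampling | KL exponent | left open |
| [11] | descent in conditional expectation | deterministic limiting value | yes |
| [12] | descent in conditional expectation | differentiability, values above their limit | yes |
| [13] | prescribed sample sizes | summability condition on the error | yes |
| This paper | adaptive sampling | non-decreasing sizes, (A.5), $\sum\sqrt{\varepsilon_k}<\infty$ | yes, for bounded runs |

**Contributions.** The positive results hold under Assumptions 1.1, 2.1 and 3.1, with non-increasing tolerances satisfying $\sum\sqrt{\varepsilon_k}<\infty$.

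- For every KL function and every $\alpha<1/(L+2\beta)$, bounded runs almost surely have finite length and converge to a critical point (Theorem 4.2). The test uses the computed sample variance and the computed step.
- Under a KL exponent and sufficiently fast decay of $\varepsilon_k$, bounded runs almost surely attain the linear and sublinear rates of the deterministic theory [14] (Theorem 4.3).
- For a cumulative form of the test and almost surely bounded iterates, a $\delta$-critical point of any fixed KL problem is reached with $o(\delta^{-3})$ samples, in probability (Corollary 4.1).
- Monotonicity of the sampling size cannot be dropped (Theorem 5.1). For the tolerances $\varepsilon_k=C(k+1)^{-1-\kappa}$ of [1], our rule (R2) guarantees convergence of bounded runs on all KL problems exactly when $\kappa>1$ (Theorems 4.2 and 5.2).

Remark 3.1 lists the differences between our rules and Prox-ASSG.

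## 2. Notations and preliminaries

### 2.1. Notations

We write $\partial F$ for the limiting subdifferential and call $x$ critical if $0\in\partial F(x)$. We set

$$F_k=F(x_k),\qquad d_k=\|x_{k+1}-x_k\|,\qquad E_k=\sum_{j\ge k}\varepsilon_j,\qquad t^+=\max\{t,0\}.$$

The $\sigma$-algebra $\mathcal F_k$ is generated by all samples drawn before iteration $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The event that $\{x_k\}$ is bounded is denoted by $\mathcal B$.

### 2.2. Preliminaries

The algorithm has an offset parameter $s\ge0$, which appears in the following assumption.

**Assumption 2.1.** The map $G$ is measurable, and:

- (A.3) $\mathbb E\,G(x,\xi)=\nabla f(x)$.
- (A.4) For some $q\ge2$, $\mathbb E\|G(x,\xi)-\nabla f(x)\|^q$ is bounded on bounded sets.
- (A.5) Either $s>0$, or $G(\cdot,\xi)$ is almost surely continuous and $G(x,\xi)$ has positive variance at every $x$.

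**Definition 2.1** (Proximal mapping). $\operatorname{prox}_{\alpha h}(y)=\operatorname{argmin}_z\{h(z)+\frac1{2\alpha}\|z-y\|^2\}$.

**Definition 2.2** (KL property [3]). A desingularizing function is a continuous concave $\varphi:[0,r)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ on $(0,r)$ with $\varphi'>0$. The function $F$ has the KL property at $\bar x$ if, for some such $\varphi$,

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1\tag{2.1}$$

for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<r$. It is a KL function if this holds at every point of $\operatorname{dom}\partial F$. As in [1], the exponent is $\theta\in(0,1]$ if $\varphi$ can be taken proportional to $t^\theta$.

**Lemma 2.1** ([3, Lemma 6]). *Suppose that $F$ is constant on a compact set and has the KL property at each of its points. Then (2.1) holds, with a single $\varphi$, at all $x$ in a neighborhood of that set with $0<F(x)-F(\bar x)<r$.*

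The next two lemmas are standard. Their proofs are in Appendices 7.1 and 7.2.

**Lemma 2.2.** *Let Assumption 2.1 hold and let $\|x\|\le R$. For a batch of $n\ge2$ independent samples at $x$, let $e$ be the error of the mean and $S$ the unbiased sample variance. Put $U=n\|e\|^2-S$ and $V=S+s$. There are constants $c_R,C_R>0$, independent of $x$ and $n$, such that*

$$\mathbb EU=0,\qquad \mathbb EU^2\le C_R,\qquad \mathbb EV^{q/2}\le C_R,\qquad \mathbb E\min\{V,1\}\ge c_R.$$

The bound on $\mathbb EU^2$ holds even for $q=2$, when neither $n\|e\|^2$ nor $S$ need have a second moment.

**Lemma 2.3.** *Let $\chi_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E_k|\chi_k|^p\le C$, where $1<p\le2$. Then, for $t>0$ and $n_0\ge1$,*

$$\mathbb P\Big(\sup_{n\ge n_0}\frac1n\Big|\sum_{k<n}(\chi_k-\mathbb E_k\chi_k)\Big|>t\Big)\le C't^{-p}n_0^{1-p},$$

*where $C'$ depends only on $C$ and $p$. In particular, these averages tend to zero almost surely.*

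## 3. Algorithm

A *trial of size $n$* at iteration $k$ draws fresh independent samples $\xi_1,\dots,\xi_n$ and computes

$$g=\frac1n\sum_{i=1}^nG(x_k,\xi_i),\qquad S=\frac1{n-1}\sum_{i=1}^n\|G(x_k,\xi_i)-g\|^2,\qquad V=S+s,$$

$$x^+\in\operatorname{prox}_{\alpha h}(x_k-\alpha g),\qquad \Delta=\varepsilon_k+\beta^2\|x^+-x_k\|^2.$$

The trial *passes* if $V/n\le\Delta$. All choices are measurable functions of the samples drawn so far.

> **Algorithm 1**
>
> **Input:** $x_0\in\operatorname{dom}h$, $N_0\ge2$, $\alpha,\beta>0$, $\gamma>1$, $s\ge0$, positive tolerances $\varepsilon_k$, and one of the rules below. Set $H=0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Make a trial of size $n=N_k$.
> 2. Apply the chosen rule.
>    - **(R1) Retest.** While the trial fails, replace $n$ by an integer at least $\gamma n$ and make a new trial. Then set $N_{k+1}=n$.
>    - **(R2) Update.** Set $N_{k+1}=\max\{N_k,\lceil V/\Delta\rceil\}$.
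>    - **(R3) Accumulate.** Add $V-\min\{N_k\Delta,2V\}$ to $H$. If $H>0$, set $N_{k+1}=\lceil\gamma N_k\rceil$ and reset $H=0$. Otherwise set $N_{k+1}=N_k$.
> 3. Let $x_{k+1}$ be the point $x^+$ of the last trial.

**Assumption 3.1.** We have $\alpha<1/(L+2\beta)$ and $\sum_k\varepsilon_k<\infty$. For (R2) and (R3), condition (A.4) holds with some $q>2$. For (R1), $q=2$ suffices.

With $\mu:=\frac1{2\alpha}-\frac L2$, the step size condition reads $\beta<\mu$. It is the union, over their free parameter, of the ranges in [1, Lemma 4.3].

### 3.1. Choice of the sampling size $N_k$

Let $e_k=g-\nabla f(x_k)$ be the error of the last trial of iteration $k$, and put $w_k=1/N_k$. All three rules make $w_k$ non-increasing. The convergence analysis uses only this fact and the next lemma.

**Lemma 3.1.** *Let Assumptions 1.1, 2.1 and 3.1 hold. Almost surely on $\mathcal B$, there are numbers $\bar\beta\in(0,\mu)$, $b>0$ and $X_k\ge-b$ such that $\limsup_n\frac1n\sum_{k<n}X_k<0$ and*

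$$\|e_k\|^2\le\bar\beta^2d_k^2+b\varepsilon_k+w_kX_k+b(w_k-w_{k+1})\quad\text{for all }k.\tag{3.1}$$

*Proof.* Fix $\eta\in(0,1]$ with $\bar\beta^2:=(1+\eta)\beta^2<\mu^2$. Let $U_k,V_k$ be the statistics of Lemma 2.2 for the first trial of iteration $k$. Put

$$\hat V_k=\min\{V_k,1\},\quad \Delta_k=\varepsilon_k+\beta^2d_k^2,\quad \lambda_k=1-\frac{N_k}{N_{k+1}},\quad c_\gamma=\frac\gamma{\gamma-1}.$$

Note that $c_\gamma\lambda_k\ge1$ whenever $N_{k+1}\ge\gamma N_k$. We first construct $\mathcal F_{k+1}$-measurable variables $W_k\ge0$ and $\Xi_k\ge-W_k$ such that

$$N_k\big(\|e_k\|^2-(1+\eta)\Delta_k\big)\le\Xi_k,\qquad \sum_{k<n}\Xi_k\le\sum_{k<n}\big(U_k-\eta\hat V_k+\lambda_kW_k\big).\tag{3.2}$$

In addition, for some $p\in(1,2]$, the moments $\mathbb E_kW_k^p$ will be bounded on $\{\|x_k\|\le R\}$, uniformly in $k$.

*Rule (R1).* The $i$-th additional trial has size at least $\gamma^iN_k$. By Markov's inequality it fails with conditional probability $O(\gamma^{-i}/\varepsilon_k)$, so the loop ends almost surely. Let $U_{k,i}$ be its statistic $U$, with $U_{k,i}=0$ if that trial is not made. Define

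$$W_k'=\sum_{i\ge1}\gamma^{-i}|U_{k,i}|,\qquad W_k=c_\gamma(W_k'+|U_k|+1),\qquad \Xi_k=U_k-\eta\hat V_k+\lambda_kW_k.$$

Lemma 2.2 and Minkowski's inequality give the moment bound with $p=2$.

If the first trial passes, then $N_k\|e_k\|^2\le U_k+V_k$ and $N_k\Delta_k\ge V_k$, which gives (3.2). If the $i$-th additional trial is accepted, then $\|e_k\|^2\le\Delta_k+|U_{k,i}|/N_{k+1}$. Hence $N_k(\|e_k\|^2-\Delta_k)\le W_k'\le\Xi_k$, because $c_\gamma\lambda_k\ge1$.

*Rules (R2) and (R3).* Put $Y_k=V_k-\min\{N_k\Delta_k,2V_k\}$, so that $|Y_k|\le V_k$. Under (R2) we have $N_k\Delta_k\ge(1-\lambda_k)V_k$, and so $Y_k\le\lambda_kV_k$.

Under (R3), call a maximal run of iterations with the same $N_k$ a *stage*. The sum of $Y_k$ over an unfinished stage is at most zero. Over a finished stage it is at most the last term, which satisfies $Y_k\le V_k\le c_\gamma\lambda_kV_k$.

In both cases, $\sum_{k<n}Y_k\le c_\gamma\sum_{k<n}\lambda_kV_k$. Since $N_k\|e_k\|^2\le U_k+V_k$ and $N_k\Delta_k\ge V_k-Y_k$, the requirements hold with

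$$\Xi_k=U_k-\eta V_k+(1+\eta)Y_k,\qquad W_k=|U_k|+3c_\gamma V_k,\qquad p=\min\{q/2,2\}.$$

*Truncation.* Fix $R\in\mathbb N$. For $B\ge1$, set $X_k=\max\{\Xi_k,-B\}-B\lambda_k$. Then $X_k\ge-2B$ and $\Xi_k\le X_k+B\lambda_k$. As $\lambda_kw_k=w_k-w_{k+1}$, inequality (3.1) holds with $b=2B$.

Moreover, $\max\{\Xi_k,-B\}\le\Xi_k+(W_k-B)^+$, so (3.2) gives

$$\sum_{k<n}X_k\le\sum_{k<n}\chi_k,\qquad \chi_k:=U_k-\eta\hat V_k+2(W_k-B)^+.$$

Since $(W_k-B)^+\le B^{1-p}W_k^p$, a sufficiently large $B$ gives $\mathbb E_k\chi_k\le-\eta c_R/2$ on $\{\|x_k\|\le R\}$. Lemma 2.3, applied to $\chi_k\mathbf 1_{\{\|x_k\|\le R\}}$, proves the claim on $\{\sup_k\|x_k\|\le R\}$. The union of these events over $R$ is $\mathcal B$. ∎

**Remark 3.1.**

i. Prox-ASSG samples without replacement and caps the batch at the size of the data set. If it reaches the cap, it becomes the exact method. We sample independently and without a cap, so that exact gradients are never required.

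ii. Rule (R1) is the closest to Prox-ASSG. It enlarges a failed batch by at least a factor $\gamma$, instead of by at least one sample, and it tests the new batch again. If $q>2$, the retest may be omitted and the second trial accepted: in the proof, take $W_k'=|U_{k,1}|+S_{k,1}$, where $S_{k,1}$ is the sample variance of that trial, and $p=\min\{q/2,2\}$.

iii. The test in [1] has $s=0$, which the second alternative of (A.5) covers. Otherwise any $s>0$ will do. No variance bound has to be known.

## 4. Main results

Assumptions 1.1, 2.1 and 3.1 are in force throughout this section. In the proofs we fix a bounded trajectory on which Lemma 3.1 holds. The arguments are then deterministic, and the constants $c,C>0$ may depend on the trajectory.

### 4.1. Non-convex and non-smooth problems

Choose $a>0$ with $\limsup_n\frac1n\sum_{k<n}X_k<-2a$, and define

$$M_k=\sup_{n\ge k}\sum_{j=k}^{n-1}(X_j+a)\ge0,\qquad \mathcal G=\{k:M_k=0\}.$$

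This is the supremum construction of queueing theory [15], taken over the future. Part ii of the next lemma is a form of Pliss's lemma [16].

**Lemma 4.1.**

i. *$M_k=\max\{0,X_k+a+M_{k+1}\}$ and $M_k=O(k)$.*

ii. *With $\rho=a/b$, we have $|\mathcal G\cap[0,n)|\ge\rho n$ for all large $n$.*

*Proof.* Let $P_n=\sum_{j<n}(X_j+a)$ and $P_k^*=\sup_{n\ge k}P_n$, so that $M_k=P_k^*-P_k$. We have $P_n\ge-bn$ for all $n$, and $P_n^*\le-an$ for large $n$. Together with $P_k^*=\max\{P_k,P_{k+1}^*\}$, this gives i.

If $k\notin\mathcal G$, then $P_k^*=P_{k+1}^*$. If $k\in\mathcal G$, then $P_k^*-P_{k+1}^*\le P_k-P_{k+1}\le b$. Hence $b\,|\mathcal G\cap[0,n)|\ge P_0^*-P_n^*\ge an$ for large $n$. ∎

**Lemma 4.2.** *The sequence $\Psi_k=2\mu F_k+(M_k+b)w_k+(b+1)E_k$ satisfies*

$$D_k:=\Psi_k-\Psi_{k+1}\ge(\mu^2-\bar\beta^2)d_k^2+aw_k+\varepsilon_k>0.\tag{4.1}$$

*Moreover,*

$$\operatorname{dist}(0,\partial F(x_{k+1}))\le(L+1/\alpha)d_k+\|e_k\|.\tag{4.2}$$

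*Proof.* Compare $x_{k+1}$ with $x_k$ in the proximal problem and use (A.1). This gives $F_{k+1}\le F_k-\mu d_k^2+\|e_k\|d_k$, and therefore

$$2\mu(F_k-F_{k+1})\ge\mu^2d_k^2-\|e_k\|^2.$$

By Lemma 4.1 and the monotonicity of $w_k$,

$$w_k(X_k+a)\le w_k(M_k-M_{k+1})\le w_kM_k-w_{k+1}M_{k+1}.\tag{4.3}$$

These two inequalities and (3.1) yield (4.1). Inequality (4.2) follows from the optimality condition

$$\nabla f(x_{k+1})-\nabla f(x_k)-e_k-\tfrac1\alpha(x_{k+1}-x_k)\in\partial F(x_{k+1}).\qquad∎$$

The quantity $\Psi_k$ depends on future samples. This causes no difficulty, because we take no expectation of it.

**Theorem 4.1.** *Almost surely on $\mathcal B$, the values $F_k$ converge to a finite limit $F_\infty$, and $\sum_k(d_k^2+1/N_k)<\infty$. Every cluster point $\bar x$ is critical and satisfies $F(\bar x)=F_\infty$.*

*Proof.* The function $F$ is bounded below on bounded sets, so $\Psi_k$ decreases to a finite limit $\Psi_\infty$. The summability claim follows from (4.1).

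Since $w_k$ is monotone and summable, $kw_k\to0$, and hence $M_kw_k\to0$. Thus $F_k\to F_\infty:=\Psi_\infty/(2\mu)$. As $X_k\le M_k$, inequality (3.1) also gives $e_k\to0$.

Let $x_{k_j}\to\bar x$. Comparing $x_{k_j}$ with $\bar x$ in the proximal problem of iteration $k_j-1$ gives $\limsup_jh(x_{k_j})\le h(\bar x)$. By lower semicontinuity, $F(\bar x)=F_\infty$. Then (4.2) and the closedness of $\partial F$ give $0\in\partial F(\bar x)$. ∎

**Remark 4.1.** Suppose that $F$ is coercive, $s>0$, and the moment in (A.4) is bounded on all of $\operatorname{dom}h$. Then $\mathbb P(\mathcal B)=1$. Indeed, Lemma 3.1 needs no localization in this case, and (4.1) gives $2\mu F_k\le\Psi_0$.

### 4.2. KL functions

**Theorem 4.2.** *Let $F$ be a KL function, and let $\varepsilon_k$ be non-increasing with $\sum_k\sqrt{\varepsilon_k}<\infty$. Then, almost surely on $\mathcal B$:*

i. *$\sum_k\big(\|x_{k+1}-x_k\|+N_k^{-1/2}\big)<\infty$, and $x_k$ converges to a critical point $x^\star$;*

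ii. *$|F(x_k)-F(x^\star)|=o(1/k)$ and $\min_{1\le j\le k}\operatorname{dist}(0,\partial F(x_j))=o(1/k)$.*

*Proof.* Put $r_k=F_k-F_\infty$, which may have either sign, and

$$T_k:=\sum_{j\ge k}D_j=2\mu r_k+(M_k+b)w_k+(b+1)E_k.\tag{4.4}$$

We apply the KL inequality only at the indices in $\mathcal G$. Their positive density then controls all the others.

*Step 1: estimates on $\mathcal G$.* Let $k\in\mathcal G$. Then $X_k+a+M_{k+1}\le0$, so $X_k\le0$ and $M_{k+1}\le b$. From (3.1), (4.1) and (4.2),

$$\operatorname{dist}(0,\partial F(x_{k+1}))^2\le CD_k.\tag{4.5}$$

Writing $T_k=D_k+T_{k+1}$ and using $aw_{k+1}\le D_k$, we also obtain

$$T_k\le2\mu r_{k+1}+(1+2b/a)D_k+(b+1)E_k.$$

Hence there is a constant $c_0>0$ with

$$\max\{r_{k+1},D_k,E_k\}\ge4c_0T_k\qquad(k\in\mathcal G).\tag{4.6}$$

By Theorem 4.1, Lemma 2.1 applies to the set of cluster points. It provides a function $\varphi$ such that

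$$\varphi'(r_k)\operatorname{dist}(0,\partial F(x_k))\ge1\quad\text{for all large }k\text{ with }r_k>0.\tag{4.7}$$

*Step 2: counting iterations.* Define

$$t_m=4^{-m},\qquad K_m=|\{k:T_k>t_m\}|,\qquad J_m=|\{k:E_k\ge c_0t_m\}|.$$

The sequence $T_k$ decreases strictly to zero, so each $K_m$ is finite and $K_m\to\infty$. On the block of indices $I_m=[K_m,K_{m+1})$ we have

$$t_m/4<T_k\le t_m,\qquad \sum_{k\in I_m}D_k\le t_m.\tag{4.8}$$

Fix a large $m_0$ and let $m\ge m_0$. By (4.6), every $k\in\mathcal G\cap I_m$ falls into one of three cases.

- If $r_{k+1}\ge c_0t_m$, then (4.5), (4.7) and concavity give $D_k\ge c/\varphi'(c_0t_m)^2$. By (4.8), there are at most $Ct_m\varphi'(c_0t_m)^2$ such indices.
- If $D_k\ge c_0t_m$, then (4.8) allows at most $1/c_0$ such indices.
- If $E_k\ge c_0t_m$, then $k<J_m$.

Add these counts over the blocks $I_{m_0},\dots,I_m$. The third case contributes at most $J_m$ in total, since $J_m$ is non-decreasing. Lemma 4.1 ii now gives

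$$K_{m+1}\le\frac1\rho\,|\mathcal G\cap[0,K_{m+1})|\le C\Big(m+J_m+\sum_{j=m_0}^mt_j\varphi'(c_0t_j)^2\Big).\tag{4.9}$$

*Step 3: finite length.* By the Cauchy–Schwarz inequality, (4.8) and (4.9),

$$\sum_{k\in I_m}\sqrt{D_k}\le2^{-m}\sqrt{K_{m+1}}\le C2^{-m}\Big(\sqrt m+\sqrt{J_m}+\sum_{j=m_0}^m2^{-j}\varphi'(c_0t_j)\Big).\tag{4.10}$$

We show that the right side is summable in $m$. This is clear for the first term. For the third, exchange the sums and use concavity:

$$\sum_{m\ge m_0}2^{-m}\sum_{j=m_0}^m2^{-j}\varphi'(c_0t_j)=2\sum_{j\ge m_0}t_j\varphi'(c_0t_j)\le\frac8{3c_0}\sum_{j\ge m_0}\big(\varphi(c_0t_j)-\varphi(c_0t_{j+1})\big)<\infty.$$

For the second, use $\sqrt{J_m}\le\sum_{k<J_m}(k+1)^{-1/2}$. The condition $k<J_m$ means $2^{-m}\le\sqrt{E_k/c_0}$, so

$$\sum_m2^{-m}\sqrt{J_m}\le\frac2{\sqrt{c_0}}\sum_{k\ge0}\sqrt{\frac{E_k}{k+1}}.$$

Grouping the indices dyadically and using the monotonicity of $\varepsilon_k$,

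$$\sum_{k\ge1}\sqrt{\frac{E_k}{k+1}}\le\sum_{j\ge0}2^{j/2}\sum_{i\ge j}2^{i/2}\sqrt{\varepsilon_{2^i}}\le4\sum_{i\ge0}2^i\sqrt{\varepsilon_{2^i}}.$$

The last series is finite by Cauchy condensation. Thus $\sum_k\sqrt{D_k}<\infty$, and i follows from (4.1) and Theorem 4.1.

*Step 4: proof of ii.* We have just shown that $2^{-m}\sqrt{K_{m+1}}\to0$. Since $kT_k\le K_{m+1}t_m$ on $I_m$, it follows that $T_k=o(1/k)$.

By (4.1) and monotonicity, $akw_k/2\le T_{\lfloor k/2\rfloor}$ and $E_k\le T_k$. With $M_k=O(k)$, identity (4.4) gives

$$|r_k|\le CT_{\lfloor k/2\rfloor}.\tag{4.11}$$

For large $k$, the interval $[\lfloor\rho k/2\rfloor,k)$ contains at least $\rho k/2$ elements of $\mathcal G$. Summing (4.5) over them gives

$$\min_{1\le j\le k}\operatorname{dist}(0,\partial F(x_j))^2\le CT_{\lfloor\rho k/2\rfloor}/k.\tag{4.12}$$

These two bounds prove ii. ∎

**Theorem 4.3.** *Under the conditions of Theorem 4.2, suppose that $F$ has KL exponent $\theta$ at its critical points. The following hold almost surely on $\mathcal B$, with random constants.*

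i. *If $\theta\in[\frac12,1]$ and $\varepsilon_k$ decays at least geometrically, then $\|x_k-x^\star\|+|F(x_k)-F(x^\star)|=O(\bar\rho^{\,k})$ for some $\bar\rho<1$.*

ii. *If $\theta\in(0,\frac12)$ and $\varepsilon_k=O\big(k^{-\frac{2-2\theta}{1-2\theta}}\big)$, then*

$$|F(x_k)-F(x^\star)|=O\big(k^{-\frac1{1-2\theta}}\big),\qquad \|x_k-x^\star\|=O\big(k^{-\frac\theta{1-2\theta}}\big).$$

*Proof.* Since $x_k\to x^\star$, we may take $\varphi$ proportional to $t^\theta$ in (4.7). Then $t_j\varphi'(c_0t_j)^2=O(4^{j(1-2\theta)})$.

In case i, $J_m=O(m)$, so (4.9) gives $K_{m+1}=O(m)$. Hence $T_k$ decays geometrically. The claim follows from (4.11) and $d_k\le C\sqrt{T_k}$.

In case ii, $E_k=O(k^{-1/(1-2\theta)})$, so $J_m=O(4^{m(1-2\theta)})$. By (4.9), the same bound holds for $K_{m+1}$. Therefore $T_k=O(k^{-1/(1-2\theta)})$, and (4.11) gives the rate for the values. Applying the Cauchy–Schwarz inequality on the intervals $[2^ik,2^{i+1}k)$ yields

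$$\|x_k-x^\star\|\le C\sum_{i\ge0}\sqrt{2^ik\,T_{2^ik}}=O\big(k^{-\frac\theta{1-2\theta}}\big).\qquad∎$$

A geometric tolerance satisfies the hypotheses of both cases, so $\theta$ need not be known.

To state the sample complexity, define

$$k_\delta=\min\{k\ge1:\operatorname{dist}(0,\partial F(x_k))\le\delta\},\qquad \mathcal C_\delta=\sum_{k<k_\delta}N_k.$$

**Corollary 4.1.** *Use rule (R3), assume the conditions of Theorem 4.2, and suppose that $\mathbb P(\mathcal B)=1$. Then $\delta^3\mathcal C_\delta\to0$ in probability as $\delta\to0$. In cases i and ii of Theorem 4.3, respectively,*

$$\mathcal C_\delta=O_{\mathbb P}\big(\delta^{-2}\log(1/\delta)\big)\qquad\text{and}\qquad \mathcal C_\delta=O_{\mathbb P}\big(\delta^{-\frac{3-4\theta}{1-\theta}}\big).$$

The proof is in Appendix 7.3. These statements are asymptotic for a fixed problem, unlike the worst-case bound $O(\delta^{-4-\kappa})$ of [1].

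## 5. Counterexamples

In both examples $f=0$, $L=0$, $\alpha=s=1$, and $\beta\in(0,\frac12)$ is arbitrary, so the step size condition holds. The domain of $h$ is compact, so every run is bounded. We fix a failure probability $p_0\in(0,1)$.

### 5.1. Sampling sizes that may decrease

**Theorem 5.1.** *Replace (R2) by $N_{k+1}=\max\{2,\lceil V/\Delta\rceil\}$. Let $G(x,\xi)=(0,0,\xi)$ with $\xi$ standard normal. There are a KL function $h$ on $\mathbb R^3$ satisfying (A.2), initial data, and positive non-increasing tolerances with $\sum\sqrt{\varepsilon_k}<\infty$, such that the iterates are bounded and fail to converge with probability at least $1-p_0$.*

On the same problem, the unmodified rule (R2) converges almost surely by Theorem 4.2.

*Proof.* The iterates will cross a long, nearly flat ramp and then accelerate along a column. There the batch shrinks, and a sampling error moves them to the next ramp.

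*Construction.* For $j\ge1$, let $A_j=(j\bmod2,\,2^{-j})$ and $\ell_j=2^{-j-4}$. Choose heights with $0<v_j\le\ell_{j+1}/8$ and $v_{j+1}\le v_j/2$, to be fixed below, and put $\tau_j=v_j^2/1000$. Define three kinds of pieces.

- The *ramp* $\Gamma_j$ joins $(A_j,v_j)$ to $(A_{j+1},v_j)$. Its length lies in $[1,2]$, and its value at arc length $u$ is $-\tau_j(1+u)$.
- The *column* $\Lambda_j$ consists of the points $(A_j,v_j+t)$ with $0\le t\le\ell_j$. Its value is $-t^2/4$.
- The segment $[0,1]\times\{(0,0)\}$ has value $0$ and index $\infty$.

Let $h(x)$ be the smallest value assigned to $x$, and $+\infty$ off these pieces. Then $h$ is lower semicontinuous with compact domain. Away from the last segment it is locally semialgebraic, hence KL [3]. On that segment the KL property holds because $h$ has no finite positive value.

Set $x_0=(A_1,v_1)$, $N_0\ge\tau_1^{-2}$ and $\varepsilon_k=\beta^2\tau_{k+2}^2$. The proximal mapping is applied to $x_k+(0,0,z_k)$, where $z_k=Z_k/\sqrt{N_k}$. Here $Z_k$ is standard normal and independent of $\mathcal F_k$ and of the sample variance $S_k$. Since $V\ge1$ and $\beta<\frac12$, we have, with $d_{-1}=0$,

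$$|z_k|\le|Z_k|\max\{\tau_j,d_{k-1}\}\qquad(j\le k+1).\tag{5.1}$$

Call the minimum of the proximal objective over a piece its *cost*. Suppose that $x_k$ lies on $\Gamma_j$ or $\Lambda_j$, and consider a piece of index $i$ other than $\Gamma_{j-1},\Gamma_j,\Gamma_{j+1},\Lambda_j,\Lambda_{j+1}$. It differs from $x_k$ by at least $4\ell_{\min\{i,j\}}$ in the second coordinate, and its values are at least $-\ell_i^2/4$. Its cost is therefore at least $\ell_j^2$.

*Ramp phase $j$.* Let $x_k\in\Gamma_j$ and $|z_k|\le\sqrt{\tau_j}/2$. The remaining costs are as follows.

- The cost of $\Gamma_j$ lies in $[-3\tau_j,-7\tau_j/8]$.
- The cost of $\Lambda_j$ is at least $-z_k^2/2\ge-\tau_j/8$.
- The ramps $\Gamma_{j+1}$ and $\Gamma_{j-1}$ have positive cost, since their vertical distances are at least $v_j/3$ and $v_{j-1}/3$.
- Let $y=v_j-v_{j+1}+z_k\in[v_j/3,4v_j/3]$, and let $u'$ be the distance from $x_k$ to the end of $\Gamma_j$. The cost of $\Lambda_{j+1}$ is $(u'^2-y^2)/2$, attained at $t=2y$. It is below $-3\tau_j$ if $u'\le\tau_j$.

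So the iterate either advances by exactly $\tau_j$ or lands on $\Lambda_{j+1}$. In the second case $u'<y$. The landing height and the step length are then at most $4v_j$, and the height is at least $2\sqrt{\tau_{j+1}}$.

The phase starts with $d_{k-1}\le\tau_j$. By (5.1), it ends on $\Lambda_{j+1}$ unless one of the next $\lceil3/\tau_j\rceil$ variables $|Z_k|$ exceeds $1/(2\sqrt{\tau_j})$. For small $v_j$, this has probability at most $p_02^{-j-2}$.

*Column phase $j\ge2$.* In this phase, $x_k$ is either on $\Lambda_j$ at height $t_k\ge2\sqrt{\tau_j}$, in which case we put $u=0$, or on $\Gamma_j$ at $u=\tau_j$, in which case we put $t_k=0$. Let $y=t_k+z_k$, and suppose that $|y|\le\ell_j/2$.

The cost of $\Gamma_j$ is $-\tau_j(1+u)-\tau_j^2/2+y^2/2<\ell_j^2$, attained at $u+\tau_j$. The pieces $\Gamma_{j+1}$ and $\Lambda_{j+1}$ cost at least $\ell_j^2$, again because of the second coordinate. Every point of $\Gamma_{j-1}$ is worse than the point of $\Lambda_j$ at the same height, since $-v_{j-1}^2/16+\tau_j^2/2<-3\tau_{j-1}$.

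If $y>0$, the cost of $\Lambda_j$ is $(u^2-y^2)/2$, attained at $t=2y$. If $y\le0$, it exceeds the cost of $\Gamma_j$. Thus there is a threshold in $[\sqrt{\tau_j},\sqrt{2\tau_j}]$ such that the iterate moves to height $2y$ on $\Lambda_j$ when $y$ is above it, and to $u+\tau_j$ on $\Gamma_j$ when $y$ is below it. The phase ends at $u=2\tau_j$, after a step of length $\tau_j$, and ramp phase $j$ begins.

Consider the event

$$Z_k\ge0,\qquad S_k\le2,\qquad Z_{k+1}\le-4/\beta,\qquad Z_{k+2}\le0.\tag{5.2}$$

Its conditional probability is at least $p_1:=\frac18\mathbb P(Z_0\le-4/\beta)>0$. On this event, step $k$ either ends the phase or lands on $\Lambda_j$ with $d_k\ge t_{k+1}/2$. In the second case $N_{k+1}\le4/(\beta d_k)^2$, so $z_{k+1}\le-2d_k\le-t_{k+1}$. The next two steps then have $y\le0$ and end the phase.

It remains to keep $|y|\le\ell_j/2$. Put $\varrho_k=\max\{t_k,d_{k-1},\tau_j\}$, which is initially at most $4v_{j-1}$. By (5.1),

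$$|y|\le(1+|Z_k|)\varrho_k,\qquad \varrho_{k+1}\le3(1+|Z_k|)\varrho_k.$$

Choose $n_j$ with $(1-p_1)^{n_j}\le p_02^{-j-2}$. Next choose $Q_j$ with $3n_j\mathbb P(|Z_0|>Q_j)\le p_02^{-j-2}$. Finally, require $4v_{j-1}(3+3Q_j)^{3n_j}\le\ell_j/2$. The phase then ends within $3n_j$ steps, except with conditional probability at most $2p_02^{-j-2}$.

All the requirements hold if the $v_j$ are chosen successively small enough. The total failure probability is less than $p_0$. If no phase fails, the iterates visit every $\Lambda_j$ with $j\ge2$, so their first coordinate equals each of $0$ and $1$ infinitely often. ∎

### 5.2. Slowly decaying tolerances

**Theorem 5.2.** *Use rule (R2), with $\varepsilon_k\ge c(k+1)^{-2}$ for some $c>0$. There are a compact set $\Omega\subset\mathbb R^4$, a point $x_0\in\Omega$ and a bounded unbiased oracle such that, for $h$ the indicator function of $\Omega$, the iterates fail to converge with probability at least $1-p_0$.*

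The indicator function of a closed set is a KL function with every exponent.

*Proof.* We take $G(x,\xi)=\xi\,u(x)$, where $\xi$ is a uniform sign and $\|u(x)\|\le1$. Then $V\le3$, so $N_k\le C_0^2(k+1)^2$ for a constant $C_0$ depending only on $c$ and $N_0$.

The next iterate is a projection of $x_k+z_ku(x_k)$ onto $\Omega$, where $z_k$ is a mean of $N_k$ signs. In particular $|z_k|\le1$. By symmetry and the Paley–Zygmund inequality, each of the two events

$$\pm z_k\ge\frac1{2C_0(k+1)}\tag{5.3}$$

has conditional probability at least $3/32$.

Put $\ell=1/(240C_0)$ and $a_j=\ell2^{-j}$. In the first two coordinates, draw a rectangular spiral whose sides have lengths $\ell(1+1/j)$ for $j\ge j_0$, turning left at each corner. It accumulates on a square of side $\ell$. Side $i$ is at distance at least $2\ell/((i+1)(i+3))$ from all sides $j\ge i+2$.

Divide side $j$ into $2^j$ intervals of strictly decreasing lengths, all at most $2a_j$, and number the division points from $0$. Let $u_j$ be the third coordinate vector for odd $j$ and the fourth for even $j$. Shift the odd-numbered points of side $j$ by $a_ju_j$. List all the points in order as $P_0,P_1,\dots$, let $\Omega$ be their closure, and take $x_0=P_0$. Assign each corner to the side that starts there. Set $u(P_n)=u_j$ on side $j$, and $u=0$ elsewhere.

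From a point $P_n$ on side $j$, the projection minimizes

$$\|P-P_n\|^2-2z_k\langle u_j,P-P_n\rangle\qquad\text{over }P\in\Omega.$$

For large $j_0$ this expression is positive on all non-adjacent sides and on the limit square. Indeed, the shifts decay geometrically, whereas the separations decay polynomially.

On sides $j-1$, $j$ and $j+1$, the $u_j$-coordinate takes only the values $0$ and $a_j$. Among points at the level of $P_n$, the best is $P_n$ itself. Among points at the other level, the best is $P_{n+1}$, because the intervals decrease and the corners are right angles. Hence the iterate either stays or advances by one point. It advances whenever $z_k$ points toward the other level and $|z_k|\ge3a_j$.

Let $B_k$ indicate the event (5.3) with the sign pointing toward the other level. By Lemma 2.3, for large $j_0$, with probability at least $1-p_0$,

$$\sum_{i<k}B_i\ge k/20\quad\text{for all }k\ge2^{j_0}.$$

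Write $x_k=P_{n_k}$. On this event we show by induction that $n_k\ge\sum_{i<k}B_i$. Let $x_k$ lie on side $j$. If $k<2^{j_0}$, then $a_j\le\ell/(k+1)$. Otherwise $n_k+1\le2^{j+1}$ gives

$$a_j\le\frac{2\ell}{n_k+1}\le\frac{40\ell}{k+1}.$$

In both cases $3a_j\le1/(2C_0(k+1))$, so $B_k=1$ forces an advance. Thus $n_k\to\infty$, and all four corners of the limit square are cluster points. ∎

## 6. Conclusions

For the three sampling rules studied here, the KL property alone gives almost sure convergence of bounded runs, under the stated noise conditions and non-increasing tolerances with $\sum\sqrt{\varepsilon_k}<\infty$. The decisive inequality is (4.3), where monotone sampling sizes convert an error bound that holds on average into a telescoping one. The counterexamples show that monotonicity cannot be removed and that the power $k^{-2}$ for the tolerances is critical.

Our rates hold almost surely with random constants, and we do not claim the corresponding bounds in expectation. The analysis also leaves open the variant that discards a failed batch, enlarges it by as little as one sample, and accepts the new step without testing it.

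## 7. Appendix

### 7.1. Proof of Lemma 2.2

Let $\zeta_i=G(x,\xi_i)-\nabla f(x)$ and $\sigma^2=\mathbb E\|\zeta_1\|^2$. Expanding the squares gives

$$U=\frac2{n-1}\sum_{i<j}\langle\zeta_i,\zeta_j\rangle,\qquad S=\binom n2^{-1}\sum_{i<j}\tfrac12\|\zeta_i-\zeta_j\|^2.$$

The first expression is a degenerate U-statistic, familiar from tests for a mean [17]. Its terms are centered and pairwise orthogonal, and each has second moment at most $\sigma^4$. Hence $\mathbb EU=0$ and $\mathbb EU^2\le2n\sigma^4/(n-1)\le4\sigma^4$.

Jensen's inequality, applied to the second expression, bounds $\mathbb EV^{q/2}$. If $s>0$, the last claim holds with $c_R=\min\{s,1\}$. Otherwise, concavity gives

$$\mathbb E\min\{S,1\}\ge\mathbb E\min\{\tfrac12\|G(x,\xi_1)-G(x,\xi_2)\|^2,1\}.$$

By (A.5) and dominated convergence, the right side is a positive continuous function of $x$. It therefore has a positive minimum on $\{\|x\|\le R\}$. ∎

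### 7.2. Proof of Lemma 2.3

Let $\Sigma_n=\sum_{k<n}(\chi_k-\mathbb E_k\chi_k)$. The von Bahr–Esseen inequality [18] gives

$$\mathbb E|\Sigma_n|^p\le2\sum_{k<n}\mathbb E|\chi_k-\mathbb E_k\chi_k|^p\le2^{p+1}Cn.$$

By Doob's inequality,

$$\mathbb P\Big(\max_{m\le n\le2m}|\Sigma_n|/n>t\Big)\le2^{p+2}Ct^{-p}m^{1-p}.$$

Summing over $m=2^in_0$, $i\ge0$, proves the claim. ∎

### 7.3. Proof of Corollary 4.1

By (4.12) and the bounds on $T_k$, almost surely $k_\delta=o(1/\delta)$. In the two cases of Theorem 4.3, they give $k_\delta=O(\log(1/\delta))$ and $k_\delta=O(\delta^{-(1-2\theta)/(1-\theta)})$, respectively. Since $\mathcal C_\delta\le k_\delta N_{k_\delta-1}$, it suffices to show that $\delta^2N_{k_\delta-1}$ is bounded in probability.

Fix $R$ and $Q$, and let $\nu$ be the first $k$ with $N_k\ge Q\delta^{-2}$. For small $\delta$, if $\nu<\infty$, this stopping time starts a stage and $N_\nu\le\gamma Q\delta^{-2}+1$.

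Suppose that $N_{k_\delta-1}>\gamma Q\delta^{-2}+1$. Then this stage ends at some $n\le k_\delta-2$, so $\sum_{k=\nu}^nY_k>0$. For $\nu\le k\le n$, the point $x_{k+1}$ is not $\delta$-critical, and (4.2) gives

$$Q\le N_k\delta^2\le2(L+1/\alpha)^2N_kd_k^2+2(|U_k|+V_k).$$

Either $Y_k=-V_k$, or $N_k\beta^2d_k^2<2V_k$. In the second case $Q\le C_1(|U_k|+V_k)$, where $C_1=2+4(L+1/\alpha)^2/\beta^2$. Thus, for these $k$,

$$Y_k\le\hat Y_k:=-V_k+2V_k\mathbf 1_{\{C_1(|U_k|+V_k)\ge Q\}}.$$

Let $p=\min\{q/2,2\}$. For large $Q$, Lemma 2.2 gives, on $\{\|x_k\|\le R\}$,

$$\mathbb E_k|\hat Y_k|^p\le C,\qquad \mathbb E_k\hat Y_k\le-c_R/2,\qquad \mathbb P(\hat Y_k>0\mid\mathcal F_k)\le C/Q.$$

Here $C$ is deterministic and independent of $Q$ and $\delta$. Redefine $\hat Y_k=-c_R$ when $\|x_k\|>R$. Use a union bound for the first $n_0$ terms after $\nu$, and Lemma 2.3 for the longer sums. This yields

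$$\mathbb P\big(N_{k_\delta-1}>\gamma Q\delta^{-2}+1\big)\le\mathbb P\Big(\sup_k\|x_k\|>R\Big)+\frac{Cn_0}Q+C'n_0^{1-p}.$$

Choosing $R$, then $n_0$, then $Q$ large makes the right side arbitrarily small, uniformly for small $\delta$. ∎
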